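# Degrees-of-Freedom Drift and the Consistency of BIC in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Zhang and Zhang (2009) select variables in a partially linear model with a BIC that refits each candidate by restricted maximum likelihood (REML) and penalizes the trace of its hat matrix. We study the consistency of this criterion for cubic splines, equally spaced design points and a fixed number of covariates. An irrelevant covariate can move the estimated smoothing parameter enough to lower the trace, so that the penalty favors the larger model. When the Gaussian mixed model behind REML is true, the correct model beats all larger ones with probability tending to one if and only if the frequentist and Bayesian covariances of the irrelevant coefficients agree asymptotically. The limiting probability of admitting a single irrelevant covariate is then at most $P(\chi_1^2>1)\approx0.317$, and this bound is attained. When the smooth component is a fixed nonlinear function and the covariates are smooth trends plus independent noise, the criterion is consistent. One additional change-of-slope covariate destroys this consistency. For normal errors and a twice continuously differentiable function, it is falsely selected with an explicit limiting probability that is always positive and can be arbitrarily close to one. Increasing the penalty weight does not remove these failures, but a criterion that estimates the variance components only once does.

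**Key words and phrases:** Conditional information criterion; Effective degrees of freedom; Restricted maximum likelihood; Smoothing splines; Variable selection

## 1. Introduction

In the partially linear model $y=\mathbf x^T\beta+f(t)+\varepsilon$, a smoothing spline estimate of $f$ can be computed as a random effect in a linear mixed model. The smoothing parameter is then a variance ratio that can be estimated by REML (Wahba, 1985; Zhang et al., 1998). Ni, Zhang and Zhang (2009), hereafter NZZ, combined this device with the SCAD penalty of Fan and Li (2001). They proved an oracle property for deterministic tuning sequences and derived both a frequentist and a Bayesian covariance formula.

In practice their final model is chosen by a BIC. Each set of covariates on the SCAD path is refitted by REML and charged $\log n$ for every unit of the trace of its hat matrix. This trace counts the degrees of freedom of the spline as well as those of the covariates. The spline's share diverges, and it is estimated afresh for every candidate. We ask whether it cancels when two candidates are compared.

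Existing theory does not answer this question. Wang, Li and Tsai (2007), whom NZZ cite in support of BIC, prove consistency with a smoother that is held fixed while the SCAD parameter varies. The later oracle theory for partial splines of Cheng, Zhang and Shang (2015) uses deterministic tuning rates. The REML smoothing parameter of a single model has been studied by Wahba (1985), Stein (1990), Kou (2003) and Krivobokova (2013). The closest work concerns the conditional AIC of Vaida and Blanchard (2005). Liang, Wu and Zou (2008) and Wood, Pya and Säfken (2016) correct its degrees of freedom for the estimation of variance components, and Greven and Kneib (2010) show that omitting this correction favors unnecessary random effects. That work addresses the bias of a risk estimate. Our question concerns fixed effects, and requires the joint law of the estimated degrees of freedom of competing models to within $o_p(1)$. To our knowledge, this law has not been derived before.

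In this work we derive it and show that the spline's share need not cancel. If the spline has about $k_n$ degrees of freedom, the information about its log smoothing parameter is of order $k_n$. One extra covariate perturbs the REML score by $O_p(1)$. It therefore moves the log smoothing parameter by $O_p(1/k_n)$ and the degrees of freedom by $O_p(1)$. We call this movement *drift*. It is of the same order as the nominal cost of the covariate, and both are multiplied by $\log n$.

For equally spaced design points and a fixed number of covariates, we compute the drift and draw three conclusions.

1. Under the Gaussian mixed model, BIC avoids overfitting exactly when the two covariance formulas of NZZ agree asymptotically for the irrelevant coefficients.
2. For a fixed nonlinear $f$ and i.i.d. errors with four moments, BIC is consistent for covariates sampled as NZZ assume. Smooth trends may be added to these covariates.
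3. For normal errors and a nonlinear $f\in C^2[0,1]$, BIC is inconsistent once a change of slope is among the candidates. If $f(t)=\sin2\pi t$, a nonexistent change of slope at $t=1/4$ is selected with limiting probability about $0.565$.

The failures occur for covariates outside the sampling assumption of NZZ, so they do not contradict the theorems of that paper. Such covariates are nevertheless a standard use of partial splines (Wahba, 1990, Chapter 6).

Section 2 defines the criterion and gives its expansion. Sections 3 and 4 treat the mixed model and a fixed function. Section 5 gives a consistent modification, and Section 6 is a discussion. All proofs are in the Appendix.

## 2. The Criterion and Its Asymptotics

### 2.1. BIC with a Re-estimated Smoothing Parameter

Write the model as
$$Y=X\beta+\mathbf f+\varepsilon,\qquad \mathbf f=(f(t_1),\dots,f(t_n))^T,\tag{2.1}$$
where $X$ has $d$ columns. Let $M_0=\{j:\beta_j\ne0\}$ and $J^2(f)=\int_0^1f''(t)^2dt$. Let $K$ be the cubic spline roughness matrix of Green and Silverman (1994), and put
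$$A(\lambda)=(I+n\lambda K)^{-1},\qquad S(\lambda)=I-A(\lambda).$$
For a set $M$ of covariates, the partial spline residual vector is $P_M(\lambda)Y$, where
$$P_M=S-SX_M(X_M^TSX_M)^{-1}X_M^TS .$$
This matrix has rank $m=n-2-|M|$.

The REML estimate $\hat\lambda_M$ is a global minimizer over $[0,\infty]$ of
$$L_M(\lambda)=m\log\{Y^TP_M(\lambda)Y\}-\log{\det}_+P_M(\lambda).\tag{2.2}$$
Here $\det_+$ is the product of the nonzero eigenvalues, and $L_M$ is extended to the endpoints by continuity. The variance estimate and the trace of the hat matrix are
$$\hat\sigma_M^2=Y^TP_M(\hat\lambda_M)Y/m,\qquad q_M=n-\operatorname{tr}P_M(\hat\lambda_M).$$
The criterion is
$$\mathrm{BIC}(M)=n\log(2\pi\hat\sigma_M^2)+\|P_M(\hat\lambda_M)Y\|^2/\hat\sigma_M^2+a_nq_M.\tag{2.3}$$
NZZ take $a_n=\log n$. We allow any $a_n\to\infty$.

The SCAD parameter enters (2.3) only through the selected set, so we compare sets directly. Our consistency results apply to any list of candidates that contains $M_0$ with probability tending to one. Our inconsistency results apply to any list that contains the competing model named in them. With one irrelevant covariate, that competitor is the full model, which is the unpenalized end of the SCAD path.

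### 2.2. Asymptotic Theory

The following condition is assumed throughout.

**(C1)** The dimension $d$ is fixed and $t_i=i/n$. The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and a finite fourth moment. The matrix $X$ is independent of $(\mathbf f,\varepsilon)$, and $[\mathbf 1,\mathbf t,X]$ has full column rank with probability tending to one.

We consider two models for the smooth component.

**(F)** The function $f$ is fixed, has an absolutely continuous derivative, and satisfies $0<J(f)<\infty$.

**(M)** The errors are normal. Up to a linear function of $t$, $\mathbf f\sim N(0,\tau K^+)$ independently of $\varepsilon$, with $\tau>0$ fixed.

Model (M) is the mixed model under which REML is derived. Define
$$\lambda_n=\Big\{\frac{3\sigma^2}{8\sqrt2\,nJ^2(f)}\Big\}^{4/5},\quad c_0=\frac4{15}\quad\text{under (F)};\qquad \lambda_n=\frac{\sigma^2}{n\tau},\quad c_0=\frac13\quad\text{under (M)}.$$
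Put $k_n=\lambda_n^{-1/4}/\sqrt8$. Under (F), $n\lambda_nJ^2(f)=3\sigma^2k_n/4$.

From now on, $A$ and $S$ without an argument are evaluated at $\lambda_n$. Let $\Pi_M$ be the orthogonal projector onto the columns of $S^{1/2}X_M$, and let $\Pi$ be this projector for the full model. Put
$$u=\mathbf f+\varepsilon,\qquad z=S^{1/2}u/\sigma .$$

**(C2)** $\sum_{r\ge0}4^{-r}\|\Pi A^rS^{1/2}\mathbf f\|=O_p(1)$.

The term $r=0$ requires the smoothing bias of the full-model estimator to be at most of the order of its Bayesian standard error. The other terms make this bound stable in $\lambda$. The condition thus excludes failures caused by a dominating bias, of the kind described by Rice (1986). Under (M) it holds for every design, because $E(\|\Pi A^rS^{1/2}\mathbf f\|^2\mid X)=\sigma^2\operatorname{tr}(\Pi A^{2r+1})\le\sigma^2d$. Under (F) we verify it for the designs of Section 4.

**Lemma 1.** *Assume (C1), (C2), and (F) or (M). For every $M\supseteq M_0$, $\hat\lambda_M/\lambda_n\to1$ and $\hat\sigma_M^2\to\sigma^2$ in probability.*

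Results of this type are known for a single spline (Wahba, 1985; Stein, 1990). Lemma 1 covers global maximization in the presence of covariates. It is too coarse to compare two values of $q_M$, which is the purpose of the next result.

**Theorem 1.** *Under the conditions of Lemma 1, define*
$$\Gamma(M)=\operatorname{tr}(\Pi_MS)+c_0\{\operatorname{tr}(\Pi_MA)-2z^T\Pi_MAz+z^T\Pi_MA\Pi_Mz\}.\tag{2.4}$$
*Then for every $M\supseteq M_0$ and every $a_n\to\infty$,*
$$q_M-q_{M_0}=\Gamma(M)-\Gamma(M_0)+o_p(1),$$
$$a_n^{-1}\{\mathrm{BIC}(M)-\mathrm{BIC}(M_0)\}=\Gamma(M)-\Gamma(M_0)+o_p(1).$$

The first term of (2.4) is the cost of the covariates at a fixed smoothing parameter, and the second is the drift. Neither involves $a_n$. To first order, BIC chooses among correct models by minimizing the estimated degrees of freedom, and the smallest correct model need not have the fewest.

Suppose $M$ is obtained from $M'$ by adding one covariate, and write $\Pi_M=\Pi_{M'}+vv^T$ with $\|v\|=1$. Expanding (2.4) gives
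$$\Gamma(M)-\Gamma(M')=1-\eta+c_0\{\eta(1+T^2)-2TU\},\tag{2.5}$$
where
$$\eta=v^TAv,\qquad T=v^Tz,\qquad U=v^TA(I-\Pi_{M'})z .$$
If $M'\supseteq M_0$, then $T$ is the Wald statistic of the added covariate, computed with its Bayesian standard error at $(\lambda_n,\sigma^2)$.

## 3. Frequentist and Bayesian Covariances under the Mixed Model

For the unpenalized full model, the two covariance formulas of NZZ, evaluated at $(\lambda_n,\sigma^2)$, are
$$V_B=\sigma^2(X^TSX)^{-1},\qquad V_F=\sigma^2(X^TSX)^{-1}X^TS^2X(X^TSX)^{-1}.$$
Suppose at least one covariate is irrelevant. We measure the disagreement between the formulas by
$$\eta_n=1-\min_a\frac{a^TV_Fa}{a^TV_Ba}\in[0,1],$$
where the minimum is over nonzero vectors $a$ supported outside $M_0$.

**Theorem 2.** *Assume (C1) and (M), let the designs be any deterministic sequence, and let $a_n\to\infty$.*

*(a) $P\{\mathrm{BIC}(M_0)<\mathrm{BIC}(M)\text{ for all }M\supsetneq M_0\}\to1$ if and only if $\eta_n\to0$.*

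*(b) Suppose exactly one covariate is irrelevant. Write $\Pi=\Pi_{M_0}+vv^T$ and $\kappa_n=\|(I-\Pi)Av\|$. Then $\kappa_n^2\le\eta_n(1-\eta_n)$, and the probability that BIC prefers the full model to $M_0$ is*
$$P\{\eta_nZ_1^2+2\kappa_nZ_1Z_2>3-2\eta_n\}+o(1),\tag{3.1}$$
*where $Z_1,Z_2$ are independent standard normal variables. The probability in (3.1) is at most $P(\chi_1^2>1)$, and it converges to this bound if $\eta_n\to1$.*

Part (a) turns the two standard errors into a diagnostic for the selection rule. The bound in (b), about $0.317$, is twice the familiar overfitting rate $P(\chi_1^2>2)\approx0.157$ of AIC in a linear model. It is attained when $M_0$ is empty and the covariate is any fixed function $g(t)$ with $0<J(g)<\infty$; see (A2).

The failure also occurs for coefficients that can be estimated consistently. Fix $t_0\in(0,1)$ and consider the change-of-slope covariate
$$h(t)=(t-t_{i_0})_+,\qquad i_0=\lfloor nt_0\rfloor.\tag{3.2}$$
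If it is the only covariate and is irrelevant, Lemma 4 in the Appendix gives $V_B\to0$, $\eta_n\to3/4$ and $\kappa_n^2\to3/32$. The limit of (3.1) is then about $0.17$.

## 4. Selection with a Fixed Smooth Function

### 4.1. Covariates with Independent Noise

**(C3)** The coefficient vector $\beta$ is fixed and $\mathbf x_i=g(t_i)+\xi_i$. Each component of $g$ has an absolutely continuous derivative and finite $J$. The $\xi_i$ are i.i.d. with mean zero, positive definite covariance $R$ and finite fourth moments.

The covariate model of NZZ is the case $g=0$.

**Theorem 3.** *Assume (C1), (C3) and (F), with $a_n\to\infty$ and $a_n=o(n^{4/5})$. With probability tending to one, $M_0$ is the unique minimizer of BIC over all subsets.*

This justifies the tuning rule of NZZ for the covariates they consider. The noise in these covariates lies almost entirely at frequencies that the spline does not fit, so the drift vanishes.

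### 4.2. A Change of Slope

We now add (3.2) to the candidates, with true coefficient zero. The coefficient is identifiable because $h'$ has a jump and $f'$ does not.

**Theorem 4.** *Assume the conditions of Theorem 3, with normal errors and $f\in C^2[0,1]$. Add $h$ as an irrelevant covariate, and put $\delta=f''(t_0)/J(f)$. With probability tending to one, the minimizer of BIC over all subsets is either $M_0$ or $M_0\cup\{h\}$. The probability that it is $M_0\cup\{h\}$ converges to*
$$P\big\{(Z_1+\sqrt3\,\delta)(Z_2+\sqrt{15}\,\delta)>27/\sqrt5\big\},\tag{4.1}$$
*where $Z_1,Z_2$ are independent standard normal variables.*

The limit is positive for every $f$ and tends to one as $|\delta|\to\infty$. It does not depend on $\sigma^2$, on the amplitude of $f$, on the other covariates or on $a_n$. It is negligible when $\delta=0$, but numerical integration gives about $0.11$, $0.565$ and $0.97$ for $\delta^2=1$, $2$ and $4$. The case $\delta^2=2$ includes $f(t)=\sin2\pi t$ with $t_0=1/4$.

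The Wald statistic of $h$ stays bounded in probability, so a test with a diverging threshold would exclude it. BIC admits it because $h$ absorbs some local curvature, REML responds by smoothing slightly more, and the saving in degrees of freedom can exceed the cost of $h$.

## 5. A Consistent Choice of Model

Let $(\hat\lambda,\hat\sigma^2)$ be the REML estimates from the full model, and define
$$\mathrm{BIC}^\circ(M)=Y^TP_M(\hat\lambda)Y/\hat\sigma^2+a_n|M|.$$
This is a quadratic criterion of the type used by Wang and Leng (2007), built here from the Bayesian covariance. It requires only one REML fit.

**Theorem 5.** *Assume (C1), (C2), and (F) or (M). Suppose $a_n\to\infty$ and $\beta_j^2/\{a_n(V_B)_{jj}\}\to\infty$ in probability for each $j\in M_0$. With probability tending to one, $M_0$ is the unique minimizer of $\mathrm{BIC}^\circ$ over all subsets.*

With $a_n=\log n$, this covers the setting of Theorem 4. It also covers every design in Theorem 2 for which the nonzero coefficients satisfy the stated signal condition.

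## 6. Discussion

A diverging penalty yields consistent selection when a larger model reliably pays a larger penalty. An estimated trace need not have this property, even when the working mixed model is exactly true and all the smoothing parameters are consistent. Under that model, the gap between the frequentist and Bayesian covariances determines when it does.

Our results assume equal spacing and a fixed dimension, and under (F) they exclude a linear $f$, for which the degrees of freedom need not diverge. Theorem 2 compares $M_0$ only with larger models. For the original BIC, models that omit a relevant covariate are treated only in Theorems 3 and 4. Finally, the term neglected in Theorem 1 includes a contribution of order $1/a_n$, so the limits may be approached slowly when $a_n=\log n$.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants, and a dot denotes differentiation in $\log\lambda$.

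Let $E_M$ have orthonormal columns spanning the orthogonal complement of $[\mathbf 1,\mathbf t,X_M]$. The usual representation by error contrasts (Harville, 1974) gives
$$P_M(\lambda)=E_M\{I+\lambda^{-1}E_M^T(nK)^+E_M\}^{-1}E_M^T .$$
Let $1/\rho_1\ge\dots\ge1/\rho_m$ be the eigenvalues of $E_M^T(nK)^+E_M$. Then $P_M(\lambda)$ has eigenvectors that do not depend on $\lambda$, and nonzero eigenvalues $p_j=\lambda\rho_j/(1+\lambda\rho_j)$. Define
$$\bar p=\frac1m\sum_jp_j,\qquad k=\sum_j(1-p_j),\qquad \Lambda=m\log\bar p-\sum_j\log p_j,\qquad k^*=(\lambda+n^{-4})^{-1/4}.$$
With this notation, $L_M=m\log(Y^TP_MY/\bar p)+\Lambda$.

Since $\dot p_j=p_j(1-p_j)$, the equation $\dot L_M=0$ reads $\|P_MY\|^2/\hat\sigma_M^2=\operatorname{tr}P_M$. This identity also holds at $\lambda=\infty$, where $P_M$ is a projector. Hence, whenever $\hat\lambda_M>0$,
$$\mathrm{BIC}(M)=n\log(2\pi\hat\sigma_M^2)+n+(a_n-1)q_M.\tag{A1}$$

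The next lemma rests on classical eigenvalue estimates (Utreras, 1983), which we rederive for our design.

**Lemma 2.** *Uniformly over designs of bounded dimension:*

*(a) For all $\lambda>0$, $\max_jp_j\le C\bar p$, $k\le Ck^*$ and $\Lambda\ge\max(0,ck^*-1)$.*

*(b) Locally uniformly in $\theta>0$, $k(\theta\lambda_n)/k_n\to\theta^{-1/4}$ and $\Lambda(\theta\lambda_n)/k_n\to3\theta^{-1/4}$.*

*Proof.* By Green and Silverman (1994, Section 2.1), $K=Q\Omega^{-1}Q^T$, where $Q^T$ is $n$ times the second-difference operator and $\Omega=(I-D/6)/n$. Here $D=\operatorname{tridiag}(-1,2,-1)$ has order $n-2$ and eigenvalues $\nu_j=4\sin^2\{j\pi/(2n-2)\}$. The matrix $n^{-2}Q^TQ$ equals $D^2$ plus ones in its first and last diagonal entries.

Put $\psi_j=n^4\nu_j^2/(1-\nu_j/6)$. Interlacing for this rank-two perturbation, and then for the compression by $E_M$, gives $\psi_j\le\rho_j\le\psi_{j+2+|M|}$ whenever the indices exist. Also $\rho_j\le48n^4$. Thus $cj^4\le\rho_j\le Cj^4$, and $\rho_j/(\pi j)^4\to1$ when $j\to\infty$ and $j/n\to0$.

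The first claim in (a) follows from $p_j/p_m\ge\rho_j/\rho_m$, and the second by comparison with an integral. For the third, write $\Lambda=\sum_j\{p_j/\bar p-1-\log(p_j/\bar p)\}$, a sum of nonnegative terms. We have $p_j/\bar p\le C\rho_j(\lambda+1/\rho_m)\le1/2$ for $j\le ck^*$, and each such term is at least $\log2-1/2$.

Part (b) follows by dominated convergence of Riemann sums, using
$$\int_0^\infty\frac{dx}{1+(\pi x)^4}=\frac1{\sqrt8},\qquad\int_0^\infty\log\{1+(\pi x)^{-4}\}\,dx=\frac4{\sqrt8},$$
together with $m\log\bar p\sim-k$. ∎

**Lemma 3.** *Let $e$ have i.i.d. centered entries with a finite fourth moment. Suppose $e$ is independent of $(X_M,\mathcal V)$, where $\mathcal V$ is a subspace of bounded dimension. Uniformly in $\lambda>0$, with $0/0=0$:*

*(a) $e^TP_M(\lambda)e/\bar p=e^TP_M(\infty)e+O_p\big[\{(1+k^*)\log n\}^{1/2}\big]$.*

*(b) $\sup_{v\in\mathcal V}(v^TP_Me)^2/(\bar p\,v^TP_Mv)=O_p(\log n)$.*

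*Proof.* Condition on $X_M$ and $\mathcal V$. On each of the ranges $\lambda\le n^{-6}$ and $\lambda\ge n^2$, the weights $p_j/\bar p$ are constant up to a factor $1+O(n^{-2})$. It therefore suffices to treat $O(\log n)$ unit intervals in $\log\lambda$. On each interval we use
$$E\sup\|G\|^2\le2\int E(\|G\|^2+\|\dot G\|^2),$$
and we then sum over the intervals.

For (a), take $G=e^T\{P_M/\bar p-P_M(\infty)\}e$. Its matrix and the derivative of that matrix have trace zero. Their eigenvalues are $p_j/\bar p-1$ and $(p_j/\bar p)(1-p_j-\tilde b)$, where $\tilde b=\sum p_j(1-p_j)/\sum p_j\le Ck/m$. Both squared Frobenius norms are at most $Ck$. For the first, use $\bar p\ge1/2$ if $k\le m/2$, and Lemma 2(a) otherwise. Hence $E(G^2+\dot G^2)\le Ck^*$, and $k^*$ varies by a bounded factor on each interval.

For (b), the supremum equals $\|G\|^2$, where $G=\tilde\Pi P_M^{1/2}e/\bar p^{1/2}$ and $\tilde\Pi$ projects onto $P_M^{1/2}\mathcal V$. The derivative of $P_M^{1/2}$ is $\frac12(I-P_M)P_M^{1/2}$, so $\tilde\Pi$ and its derivative have bounded rank and bounded norm. By Lemma 2(a), the same is true of the matrices that map $e$ to $G$ and $\dot G$. Thus $E(\|G\|^2+\|\dot G\|^2)\le C$. ∎

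### Proof of Lemma 1

Put $\gamma=1$ under (F) and $\gamma=3/4$ under (M). We first show that, for each $\theta>0$,
$$\mathbf f^TP_M(\theta\lambda_n)\mathbf f/(\sigma^2k_n)\to3\theta^\gamma/(4\gamma)\quad\text{in probability.}$$
By monotonicity in $\theta$, the convergence is then locally uniform.

Under (M), the left side has conditional mean $\theta k(\theta\lambda_n)/k_n$ and conditional variance $O(1/k_n)$. Lemma 2(b) gives the claim.

Under (F),
$$\mathbf f^TS(\lambda)\mathbf f=\min_g\Big[\sum_i\{f(t_i)-g(t_i)\}^2+n\lambda J^2(g)\Big]\le n\lambda J^2(f).$$
At $\lambda_n$, the minimizer satisfies $J(g)\le J(f)$ and its mean squared distance from $f$ tends to zero. It is therefore bounded in the Sobolev space and converges weakly to $f$. Lower semicontinuity of $J$ gives $\mathbf f^TS\mathbf f\sim n\lambda_nJ^2(f)$. By (C2), the same holds with $P_M(\lambda_n)$ in place of $S$.

Now write $\mathbf f^TP_M(\theta\lambda_n)\mathbf f/(n\theta\lambda_n)=\int(1+\theta x)^{-1}d\nu_n(x)$, where $\nu_n$ is a positive measure on the points $\lambda_n\rho_j$. Letting $\theta\to0$ shows that its mass is at most $J^2(f)$. The result for $\theta=1$ therefore forces
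$$\int d\nu_n\to J^2(f),\qquad\int\frac{x}{1+x}\,d\nu_n\to0.\tag{A2}$$
This proves the claim for every $\theta$. Applied to a function $g$ with no covariates, (A2) also gives $\mathbf g^TS^2\mathbf g/\mathbf g^TS\mathbf g\to0$, as used in Section 3.

Because $M\supseteq M_0$, we have $P_MY=P_Mu$. Put $F=\mathbf f^TP_M\mathbf f/(\sigma^2\bar p)$ and $s=\varepsilon^TP_M(\infty)\varepsilon/\sigma^2=m\{1+o_p(1)\}$. Apply Lemma 3 with $\mathcal V=\operatorname{span}(\mathbf f)$, and use $\log n=o(k_n)$. Up to a term free of $\lambda$,
$$L_M(\lambda)=m\log\{1+(F+\mathcal R)/s\}+\Lambda,\qquad|\mathcal R|\le o_p(1)(F+k^*+k_n),\tag{A3}$$
uniformly in $\lambda$. At $\lambda=\theta\lambda_n$, the right side divided by $k_n$ converges locally uniformly to
$$H(\theta)=3\theta^\gamma/(4\gamma)+3\theta^{-1/4}.$$
The function $H$ has its unique minimum at $\theta=1$.

It remains to exclude distant values of $\lambda$. Fix a large $b$. For $\lambda\le\lambda_n/b$, the first term of (A3) is at least $-o_p(1)k^*$. By Lemma 2(a), the whole expression is then at least $cb^{1/4}k_n$ with probability tending to one. For $\lambda\ge b\lambda_n$, we have $k^*\le Ck_n$ and $F\ge\mathbf f^TP_M(b\lambda_n)\mathbf f/\sigma^2$, so the expression is at least $cb^\gamma k_n$ with probability tending to one.

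For large $b$, both bounds exceed $2H(1)k_n$. Hence $\hat\lambda_M/\lambda_n\to1$. Finally, $\hat\sigma_M^2=\sigma^2\bar p(s+F+\mathcal R)/m\to\sigma^2$. ∎

### Proof of Theorem 1

We compare each model with a reference fit, indexed by $*$, that has response $u$ and no covariates. Lemma 1 and its proof apply to this fit.

Use the local parameter $w$ defined by $\lambda=\lambda_n/(1-w)$, so that
$$S(\lambda)=S(I-wA)^{-1}.\tag{A4}$$
We regard all quantities as functions of complex $w$ with $|w|\le1/4$. Transposes are not conjugated, and primes denote derivatives in $w$.

*Step 1: the reference fit.* Put $W(w)=u^TS(I-wA)^{-1}u$. Then
$$|W(w)-W(0)|\le u^TSAu\le2(\mathbf f^TS\mathbf f+\varepsilon^TSA\varepsilon)=O_p(k_n),$$
and $W(0)/(n\sigma^2)\to1$. The changes in $\log\det_+S(\lambda)$ and $\operatorname{tr}A(\lambda)$ over the disc are $O(k_n)$.

Thus $\{L_*(w)-L_*(0)\}/k_n$ and $\operatorname{tr}A(\lambda)/k_n$ are holomorphic and uniformly bounded in probability. For real $w$ they converge to $H\{1/(1-w)\}-H(1)$ and $(1-w)^{1/4}$. By Montel's theorem and the identity theorem, their derivatives converge uniformly in probability on $|w|\le1/8$. We have $H'(1)=0$ and $H''(1)=\frac34(\gamma+\frac14)=1/(4c_0)$. Consequently, at any random $w=o_p(1)$,
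$$L_*''(w)=\frac{k_n}{4c_0}\{1+o_p(1)\},\qquad\frac{d}{dw}\operatorname{tr}A(\lambda)=-\frac{k_n}4\{1+o_p(1)\}.\tag{A5}$$

*Step 2: the perturbation.* Let $O$ have orthonormal columns with $OO^T=\Pi_M$, and define
$$G(w)=O^T(I-wA)^{-1}O,\qquad\zeta(w)=O^T(I-wA)^{-1}z.$$
Then $\|G-I\|\le1/3$. Expand $\zeta$ in powers of $w$. Condition (C2) and the bound $E(\|\Pi A^rS^{1/2}\varepsilon\|^2\mid X)\le\sigma^2d$ give
$$\sup_{|w|\le1/4}\|\zeta(w)\|=O_p(1).\tag{A6}$$

We have $Y^TP_MY=W-\sigma^2\zeta^TG^{-1}\zeta$. By the determinant identity of Harville (1974), $\det_+P_M=\det_+S(\lambda)/\det\{X_M^TS(\lambda)X_M\}$ up to a factor free of $\lambda$. Therefore, up to terms free of $w$,
$$\begin{aligned}L_M-L_*&=m\log(1-\sigma^2\zeta^TG^{-1}\zeta/W)-|M|\log\{W/(n\sigma^2)\}+\log\det G\\&=-\zeta^TG^{-1}\zeta+\log\det G+o_p(1),\end{aligned}$$
uniformly on the disc. Cauchy's estimates show that, at any random $w=o_p(1)$,
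$$(L_M-L_*)'(w)=D_M+o_p(1),\qquad D_M=\operatorname{tr}(\Pi_MA)-2z^T\Pi_MAz+z^T\Pi_MA\Pi_Mz,$$
and $D_M=O_p(1)$.

*Step 3: the drift.* By Lemma 1, the minimizers $\hat w_M$ and $\hat w_*$ are $o_p(1)$ and satisfy their score equations. The mean value theorem and (A5) give
$$k_n(\hat w_M-\hat w_*)=-4c_0D_M+o_p(1).$$
Hence $\operatorname{tr}A(\hat\lambda_M)-\operatorname{tr}A(\hat\lambda_*)=c_0D_M+o_p(1)$. Moreover, at $w=\hat w_M$,
$$q_M-\operatorname{tr}A(\hat\lambda_M)=\operatorname{tr}\{G^{-1}O^TS(I-wA)^{-2}O\}=\operatorname{tr}(\Pi_MS)+o_p(1).$$
Thus $q_M-q_*=\Gamma(M)+o_p(1)$, which proves the first assertion.

Since $W'=O_p(k_n)$, we have $W(\hat w_M)-W(\hat w_*)=O_p(1)$. Together with (A6), this gives $n\log(\hat\sigma_M^2/\hat\sigma_*^2)=O_p(1)$. The second assertion now follows from (A1). ∎

### Proof of Theorem 2

Under (M), $z$ is standard normal on the range of $S$. For $a$ supported outside $M_0$, the vectors $r_a=S^{1/2}X(X^TSX)^{-1}a$ fill the range of $\Pi-\Pi_{M_0}$. They satisfy $a^TV_Ba=\sigma^2\|r_a\|^2$ and $a^TV_Fa=\sigma^2r_a^TSr_a$. Therefore
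$$\eta_n=\|(\Pi-\Pi_{M_0})A(\Pi-\Pi_{M_0})\|.$$
For $M\supsetneq M_0$, put $\Delta=\Pi_M-\Pi_{M_0}$. By (2.4),
$$3\{\Gamma(M)-\Gamma(M_0)\}=3|M\setminus M_0|-2\operatorname{tr}(\Delta A)-z^T\Delta A\Delta z-2z^T\Delta A(I-\Pi_M)z.\tag{A7}$$

(a) Since $\operatorname{tr}(\Delta A^2)\le\operatorname{tr}(\Delta A)\le d\eta_n$, the last three terms of (A7) are $O_p(\eta_n^{1/2})$. Sufficiency follows from Theorem 1.

For necessity, let $M$ be the full model. Given $\Delta z$, the last term of (A7) is symmetric about zero. The term $z^T\Delta A\Delta z$ is at least $\eta_n$ times a $\chi_1^2$ variable. Hence
$$P\{\Gamma(M)-\Gamma(M_0)<-1\}\ge\tfrac12P(\eta_n\chi_1^2>3d+3).$$
The right side is bounded away from zero along any subsequence on which $\eta_n$ is. Theorem 1 then rules out consistency.

(b) Here $\eta_n=v^TAv$ and $\kappa_n^2\le\|Av\|^2-\eta_n^2\le\eta_n(1-\eta_n)$. Expression (A7) has the law of
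$$3-2\eta_n-\eta_nZ_1^2-2\kappa_nZ_1Z_2.$$
Along any subsequence on which $(\eta_n,\kappa_n)$ converges, the limit law has no atom at zero: it is continuous if the limit of $\eta_n$ is positive, and is a point mass at 3 otherwise. Theorem 1 therefore gives (3.1).

The quadratic form in (3.1) has determinant $-\kappa_n^2\le0$, so it has at most one positive eigenvalue. That eigenvalue is at most one because $\kappa_n^2\le1-\eta_n$. The threshold $3-2\eta_n$ is at least one, and the bound follows. If $\eta_n\to1$, then $\kappa_n\to0$ and the bound is attained in the limit. ∎

### Proof of Theorem 3

*Models containing $M_0$.* Let $\Xi$ have rows $\xi_i^T$, and let $\mathbf g_j$ be the $j$th trend at the design points. We have $\mathbf g_j^TS\mathbf g_j\le n\lambda_nJ^2(g_j)=O(k_n)$. Lemma 3(a) and polarization give $\Xi^TS\Xi/n\to R$, so $X^TSX/n\to R$.

Also, $E\operatorname{tr}(\Xi^TSA\Xi)=O(k_n)$ and $E\|\Xi^TS\mathbf f\|^2=O(k_n)$. With the Cauchy–Schwarz inequality for the trend terms, it follows that
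$$\operatorname{tr}(\Pi A)=O_p(k_n/n),\qquad\sup_{r\ge0}\|\Pi A^rS^{1/2}\mathbf f\|=O_p(k_n/\sqrt n)=o_p(1).\tag{A8}$$
For $r\ge1$ we used $\|\Pi A\|^2\le\operatorname{tr}(\Pi A)$ and $\|S^{1/2}\mathbf f\|^2=O(k_n)$.

Thus (C2) holds, $\|\Pi z\|=O_p(1)$ and $\|\Pi Az\|=o_p(1)$. Hence $\Gamma(M)=|M|+o_p(1)$, and Theorem 1 excludes every $M\supsetneq M_0$.

*Models not containing $M_0$.* For use in Theorem 4, we allow $M$ to contain $h$. Let $\mathcal V$ be the span of $\mathbf f$, the $\mathbf g_j$, and the vector $\mathbf h$ of values of $h$. Every residual of $Y$ on $X_M$ has the form $e_b+v$, where $v\in\mathcal V$, $e_b=\varepsilon+\Xi(\beta-b)$, and $b$ is supported on the noisy covariates in $M$. Put
$$\sigma_M^2=\sigma^2+\min_b(\beta-b)^TR(\beta-b)>\sigma^2.$$
For every $\lambda$,
$$(e_b+v)^TS(\lambda)(e_b+v)\ge e_b^TS(\lambda)e_b-\sup_{v'\in\mathcal V}\frac{\{v'^TS(\lambda)e_b\}^2}{v'^TS(\lambda)v'}.$$
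Apply Lemma 3, with no covariates, to $\varepsilon$, the columns of $\Xi$ and their pairwise sums. After division by $\operatorname{tr}S(\lambda)$, the right side is
$$\sigma^2+(\beta-b)^TR(\beta-b)+o_p(1)(1+\|\beta-b\|^2),$$
uniformly in $\lambda$ and $b$.

Lemma 2(a) gives $\operatorname{tr}P_M(\lambda)/\operatorname{tr}S(\lambda)\to1$ uniformly. Minimizing over $b$ and $v$, we obtain
$$Y^TP_MY/(m\bar p)\ge\sigma_M^2-o_p(1)\quad\text{uniformly in }\lambda.\tag{A9}$$

At $\lambda_n$, choose the $b$ that defines $\sigma_M^2$ and give $h$ coefficient zero. Then $v^TSv=O(k_n)$, so the left side of (A9) is at most $\sigma_M^2+o_p(1)$ at $\lambda_n$. The inequality $L_M(\hat\lambda_M)\le L_M(\lambda_n)$ now forces $\Lambda(\hat\lambda_M)=o_p(n)$.

By Lemma 2(a), $\hat\lambda_M>0$ with probability tending to one, and $\bar p(\hat\lambda_M)\to1$. Thus $\hat\sigma_M^2\ge\sigma_M^2-o_p(1)$. Since $a_nq_{M_0}=O_p(a_nk_n)=o_p(n)$, (A1) gives
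$$\mathrm{BIC}(M)-\mathrm{BIC}(M_0)\ge n\log(\sigma_M^2/\sigma^2)-o_p(n).$$
The right side tends to infinity in probability. ∎

The next lemma is a form of the equivalent-kernel approximation (Silverman, 1984). We need it for complex smoothing parameters.

**Lemma 4.** *Let $\lambda=\lambda_n/(1-w)$, with either choice of $\lambda_n$. Uniformly over complex $|w|\le1/2$,*
$$\mathbf h^TS(\lambda)\mathbf h=\{1+o(1)\}\,n\lambda^{3/4}/\sqrt8,$$
*and, for each fixed $f\in C^2[0,1]$,*
$$\mathbf h^TS(\lambda)\mathbf f=n\lambda\{f''(t_0)+o(1)\}.$$

*Proof.* We have $S(\lambda)=n\lambda QB^{-1}Q^T$ with $B=\Omega+n\lambda Q^TQ$. Index the columns of $Q$ by the interior design points. Then $Q^T\mathbf h$ is the coordinate vector at $i_0$. The matrix $B$ is a finite section of the Toeplitz matrix with symbol $\phi/n$, where
$$\phi(\omega)=(2+\cos\omega)/3+n^4\lambda(2-2\cos\omega)^2.$$

Put $\ell=n|\lambda|^{1/4}$. Since $|\arg\lambda|\le\pi/6$, we have $\operatorname{Re}\phi(\omega)\ge c(1+\ell^4\omega^4)$ on $[-\pi,\pi]$. Moving $\omega$ by an imaginary amount of size at most $c'/\ell$ changes $\phi$ by at most $Cc'(1+\ell^4\omega^4)$. For small $c'$, the lower bound on $|\phi|$ therefore persists in this strip. Shifting the contour gives
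$$\chi_j:=\frac n{2\pi}\int_{-\pi}^\pi\frac{e^{ij\omega}}{\phi(\omega)}\,d\omega,\qquad|\chi_j|\le C(n/\ell)e^{-c|j|/\ell}.$$
Moreover, $\sum_j\chi_j=n/\phi(0)=n$. Rescaling $\omega$ and using dominated convergence gives $\chi_0\sim\lambda^{-1/4}/\sqrt8$.

The vector $(\chi_{i-i_0})_i$ solves the finite system with right side $Q^T\mathbf h$, apart from four boundary equations. Their errors are smaller than every power of $1/n$, because $n/\ell$ grows as a positive power of $n$. Also $\|B^{-1}\|\le3n$, since the Hermitian part of $B$ is at least $\Omega\ge I/(3n)$. Thus $B^{-1}Q^T\mathbf h$ equals $(\chi_{i-i_0})_i$ up to an error smaller than every power of $1/n$. This proves the first formula.

For the second, $(Q^T\mathbf f)_i=f''(s_i)/n$ for some $|s_i-t_i|\le1/n$. The weights $\chi_j/n$ sum to one, are absolutely summable uniformly in $n$, and concentrate on $|j|=o(n)$. Continuity of $f''$ completes the proof. ∎

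Put $v_0=S^{1/2}\mathbf h/(\mathbf h^TS\mathbf h)^{1/2}$. By (A4), Lemma 4 and Cauchy's formula, $v_0^TA^rv_0$ converges to the coefficient of $w^r$ in $(1-w)^{-3/4}$. In particular,
$$v_0^TAv_0\to\frac34,\qquad v_0^TA^2v_0\to\frac{21}{32},\qquad v_0^TA^3v_0\to\frac{77}{128}.\tag{A10}$$
This gives the values $\eta_n\to3/4$ and $\kappa_n^2\to21/32-9/16=3/32$ quoted in Section 3.

### Proof of Theorem 4

Models not containing $M_0$ were excluded in the proof of Theorem 3. Recall that $n\lambda_nJ^2(f)=3\sigma^2k_n/4$. By (A4), Lemma 4 and Cauchy's estimates,
$$|v_0^TA^rS^{1/2}\mathbf f|\le C2^r\ \text{ for all }r,\qquad v_0^TA^rS^{1/2}\mathbf f/\sigma\to\mu:=\sqrt3\,\delta/2\ \text{ for each }r.\tag{A11}$$

Let $M'\supseteq M_0$ consist of noisy covariates. We have $(\mathbf g_j^TS\mathbf h)^2\le Ck_n\,\mathbf h^TS\mathbf h$ and $E\|\Xi^TS\mathbf h\|^2\le C\,\mathbf h^TS\mathbf h$. Hence $\|\Pi_{M'}v_0\|=O_p\{(k_n/n)^{1/2}\}$.

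The unit vector $v$ in (2.5), for adding $h$ to $M'$, can therefore be chosen within this distance of $v_0$. Replacing $v$ by $v_0$ changes $v^TA^rS^{1/2}\mathbf f$ by $O_p(k_n/\sqrt n)$, uniformly in $r$. It changes $v^TA^rS^{1/2}\varepsilon$ by $o_p(1)$, because $v$ is independent of $\varepsilon$. Thus (A8) and (A11) verify (C2) for the enlarged design. By (A8), we also have $v^TA\Pi_{M'}z=o_p(1)$.

Now put $T=v_0^Tz$ and $U=v_0^TAz$. Equations (2.5) and (A10), with $c_0=4/15$, give $\Gamma(M')=|M'|+o_p(1)$ and
$$\Gamma(M'\cup\{h\})=|M'|+\frac9{20}-\frac{T(8U-3T)}{15}+o_p(1).\tag{A12}$$
The pair $(T,U)$ is the same for every $M'$. Theorem 1 therefore leaves only $M_0$ and $M_0\cup\{h\}$ as possible minimizers, with probability tending to one.

The pair $(T,U)$ is Gaussian, and both means tend to $\mu$. Since $\operatorname{cov}(z)=S=I-A$, (A10) gives
$$\operatorname{var}T\to\frac14,\qquad\operatorname{cov}(T,U)\to\frac3{32},\qquad\operatorname{var}U\to\frac7{128}.$$
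So $8U-3T$ has limiting mean $5\mu$ and variance $5/4$, and is asymptotically independent of $T$. The increment $\Gamma(M_0\cup\{h\})-\Gamma(M_0)$ thus converges in law to
$$\frac1{60}\Big\{27-\sqrt5\,(Z_1+\sqrt3\,\delta)(Z_2+\sqrt{15}\,\delta)\Big\}.$$
This law is continuous, and (4.1) follows from Theorem 1. ∎

### Proof of Theorem 5

By Lemma 1, $\hat\sigma^2\to\sigma^2$, and $X^TS(\hat\lambda)X$ is within a factor $1+o_p(1)$ of $X^TSX$ in the positive definite ordering. Let $\hat\beta$ be the full-model estimate. By (A6),
$$(\hat\beta-\beta)^TX^TS(\hat\lambda)X(\hat\beta-\beta)=O_p(1).\tag{A13}$$
The excess of $Y^TP_M(\hat\lambda)Y$ over its value for the full model is
$$\min_{b:\ \operatorname{supp}b\subseteq M}(\hat\beta-b)^TX^TS(\hat\lambda)X(\hat\beta-b).$$

If $M\supseteq M_0$, take $b=\beta$. The excess is $O_p(1)$ by (A13), so the penalty excludes every $M\supsetneq M_0$.

If $M$ omits some $j\in M_0$, the excess is at least $\hat\beta_j^2/[\{X^TS(\hat\lambda)X\}^{-1}]_{jj}$. By (A13), $\hat\beta_j-\beta_j=O_p\{(V_B)_{jj}^{1/2}\}$. The signal condition then shows that the excess divided by $a_n$ tends to infinity in probability. The penalties differ by at most $da_n$, so $M$ is excluded. ∎
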